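\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\ev}[1]{\langle #1\rangle}
\newcommand{\toP}{\rightarrow_P}
\newcommand{\toL}{\rightarrow_L}
\newcommand{\FA}{\mathcal{A}}
\newcommand{\FB}{\mathcal{B}}
\newcommand{\Obs}{\mathit{Obs}}
\newcommand{\lev}{\mathit{level}}

\title{A Tight Bound on Observer Size for Verifying Sequential
Consistency under the Simple Write Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a shared-memory system that is causal, data independent, and
symmetric in its $n$ processors and in its $m$ locations. Qadeer showed how
to decide whether the simple write order, which orders the writes to each
location by time, witnesses sequential consistency. The system is composed
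with an observer, a finite automaton on read and write events that depends
only on $n$ and $m$. His observer uses three data values and has
$\Theta(6^k)$ states, where $k=\min\{n,m\}$.

We prove that for every fixed number $d\geq2$ of data values, the smallest
observer for this task has $2^{\Theta(\sqrt{k})}$ states. The upper bound is
attained by one deterministic automaton on two data values. The lower bound
holds for nondeterministic automata, and hence for the total size of any
collection of model checking lemmas of this kind. If either symmetry
assumption is dropped, $2^{\Omega(k)}$ states are needed for any number of
data values. With both symmetries and $k+2$ data values, $O(k^4)$ states
suffice. Finally, under Qadeer's assumptions, a system whose two-valued
instance is given as an explicit automaton can be checked in almost linear
time, uniformly in $n$ and $m$.
\end{abstract}

\section{Introduction}

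Sequential consistency \cite{Lam79} is undecidable for finite-state memory
systems \cite{AMP96}. Qadeer \cite{Qad01} identified a decidable question
that covers many cache-coherence protocols. He assumes that the protocol
neither invents nor inspects data values, and that it treats all processors
alike and all locations alike. He then asks whether every run can be
serialized with the writes to each location kept in their temporal order.

For $n$ processors and $m$ locations, his method consists of
$k=\min\{n,m\}$ model checking lemmas. The $\ell$-th lemma composes the
protocol with an automaton of $6^\ell$ states, which restricts the written
values and watches for a cycle of ordering constraints through $\ell$
processors and $\ell$ locations. These automata see only reads and writes,
and they are the same for every protocol. We call such an automaton, or the
union of several, an \emph{observer}. Its size bounds the factor by which the
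method enlarges the state space.

In this paper we determine how small an observer can be. Exponential size may
look unavoidable, since the events of a cycle can arrive in any order and the
observer seems to need to know which ones it has seen. In fact, under
Qadeer's assumptions and for any fixed number of data values, the optimal
size is
\[ 2^{\Theta(\sqrt{k})}. \]

The upper bound comes from a different use of symmetry. Qadeer numbers
processors and locations by their positions on the cycle. We number them by
the times of their events. To know that a cycle exists, it is enough to know
that every vertex of some set has a predecessor in the set. Checking this
involves one moment in time for each processor and two for each location.
Processors can therefore be tracked by a counter. Locations become points in
the plane, and we number them by the leaves of a two-dimensional search tree.
An axis-parallel line meets only $O(\sqrt{k})$ cells of such a tree, so the
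observer needs to represent only $2^{O(\sqrt{k})}$ sets of locations. For
$k=8$ it has $7497$ states, while $6^8=1679616$.

For the lower bound, we splice accepted traces into an accepted trace that
has no cycle. The difficulty is that the observer may rely on any numbering
of processors and locations. Splicing two differently numbered traces can
then create new cycles while destroying the old one. We control these new
cycles by a rank argument over $GF(2)$.

We also examine the role of each hypothesis. Without processor symmetry, or
without location symmetry, $2^{\Omega(k)}$ states are necessary. With both
symmetries, an observer of polynomial size exists if $k+2$ data values are
allowed, and any such observer needs $\Omega(\sqrt{k}/\log k)$ values. When
$m=O(n)$, the lower bound holds even for observers that are required to
detect only actual violations of sequential consistency. Lastly, if the
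two-valued instance of a symmetric system has $N$ states, then only cycles of
length $O(\log N)$ need to be considered. The overhead of our method is
therefore at most $2^{O(\sqrt{\log N})}$, however large $n$ and $m$ are.

Section~\ref{sec:systems} gives the definitions, and Section~\ref{sec:rings}
describes cycles in terms of two data values. Section~\ref{sec:symmetry}
constructs the numbering of locations. The upper bounds are proved in
Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}.
Sections~\ref{sec:related} and~\ref{sec:conclusions} contain related work and
conclusions.

\section{Shared-memory systems and observers}
\label{sec:systems}

We use the model of \cite{Qad01}, with internal events projected away. Write
$[n]=\{1,\dots,n\}$. Fix $n,m\geq1$ and let $k=\min\{n,m\}$. An \emph{event}
$\ev{\mathit{op},i,j,z}$ consists of an operation $\mathit{op}\in\{R,W\}$, a
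processor $i\in[n]$, a location $j\in[m]$ and an integer value $z\geq0$. All
locations initially hold $0$. We identify the events of a sequence with their
positions.

A \emph{memory system} $S$ assigns to each $d\geq2$ a regular set $S(d)$ of
finite event sequences with values in $\{0,\dots,d-1\}$. The members of these
sets are the \emph{traces} of $S$. A sequence is \emph{sequentially
consistent} if it can be reordered, preserving the order at each processor,
so that each read returns the value of the last earlier write to its
location, or $0$ if there is none. A system is sequentially consistent if all
its traces are.

A sequence is \emph{causal} if for each read of a nonzero value it contains a
write of that value to the same location. It is \emph{unambiguous} if the
values written to each location are nonzero and distinct. A \emph{renaming}
is a function $\lambda(j,z)$ with $\lambda(j,0)=0$. The sequence
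$\lambda(\tau)$, also called a renaming of $\tau$, is obtained by replacing
each value $z$ at location $j$ with $\lambda(j,z)$.

\begin{assumption}[Causality]
Every trace is causal.
\end{assumption}
\begin{assumption}[Data independence]
A sequence with values below $d$ lies in $S(d)$ iff it is a renaming of an
unambiguous trace of $S$.
\end{assumption}
\begin{assumption}[Processor symmetry]
Each $S(d)$ is closed under permutations of the processors.
\end{assumption}
\begin{assumption}[Location symmetry]
Each $S(d)$ is closed under permutations of the locations.
\end{assumption}

Systems satisfy Assumptions 1--4 unless we say otherwise.

\subsection{Constraint graph}

Let $\tau$ be causal and unambiguous. The \emph{source} of an event with a
nonzero value is the write of that value to its location. Give the $t$-th
write to a location \emph{level} $2t$, and give the reads of its value level
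$2t+1$. Reads of $0$ have level $1$. The graph $G(\tau)$ on the events of
$\tau$ has two kinds of edges.
\begin{enumerate}
\item $x\toP y$ if $x$ and $y$ have the same processor and $x<y$.
\item $x\toL y$ if $x$ and $y$ have the same location and $\lev(x)<\lev(y)$.
\end{enumerate}
This is Qadeer's constraint graph for the simple witness. Call $S$
\emph{simply consistent} if $G(\tau)$ is acyclic for every unambiguous trace
$\tau$. A simply consistent system that satisfies Assumptions 1 and 2 is
sequentially consistent \cite[Corollary 5.4]{Qad01}.

\subsection{Observers}

An \emph{observer with $d$ values} is a finite automaton whose letters are
the events with values below $d$. It may be nondeterministic, have several
initial states, and block. It \emph{flags} $S$ if it accepts some member of
$S(d)$. It is \emph{exact} for a class of systems if the members that it
flags are precisely those that are not simply consistent. When no class is
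named, we mean the systems satisfying Assumptions 1--4.

Running several observers as separate lemmas amounts to running their
disjoint union. In these terms, \cite{Qad01} constructs an exact observer
with three values and $\sum_{\ell\leq k}6^\ell$ states.

\section{Rings and pivots}
\label{sec:rings}

This section adapts Theorems 6.1 and 8.1 of \cite{Qad01} to our needs. A
\emph{ring of length $\ell\geq1$} in $G(\tau)$ is a sequence
$u_1,v_1,\dots,u_\ell,v_\ell$ such that $u_i\toP v_i\toL u_{i+1}$ for all
$i$, with indices taken modulo $\ell$.

\begin{lemma}
\label{lem:ring}
If $G(\tau)$ has a cycle, then it has a ring. In a shortest ring, the $u_i$
have distinct processors and distinct locations. In particular, its $2\ell$
events are distinct and $\ell\leq k$.
\end{lemma}
\begin{proof}
Both $\toP$ and $\toL$ are transitive and irreflexive, so they alternate
along a shortest cycle, which is therefore a ring. Take a shortest ring and
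let $i\neq j$. If $u_i$ and $u_j$ have the same processor and $u_i\leq u_j$,
then $u_i\toP v_j$. If $v_i$ and $v_j$ have the same location and
$\lev(v_i)\leq\lev(v_j)$, then $v_i\toL u_{j+1}$. Either edge yields a
shorter ring.
\end{proof}

A sequence with values in $\{0,1\}$ is \emph{monotone} if no write of $0$
follows a write of $1$ to the same location. The first write of $1$ to a
location, if there is one, is its \emph{pivot}. An event is \emph{high} if
its value is $1$. It is \emph{low} if its value is $0$ or it is a pivot.

\begin{lemma}
\label{lem:lift}
Let $\sigma$ be a monotone renaming of a causal unambiguous sequence $\tau$.
\begin{enumerate}
\item If $y$ is high in $\sigma$, then its location has a pivot $w$, and
either $w=y$ or $w\toL y$ in $G(\tau)$.
\item If $x$ is low in $\sigma$ and its location has a pivot $w$, then either
$x=w$ or $x\toL w$ in $G(\tau)$.
\end{enumerate}
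\end{lemma}
\begin{proof}
Renamings fix $0$, so $y$ has a source in $\tau$. This source has value $1$
in $\sigma$. Hence the pivot exists and is no later than the source, which
proves (1). In (2), if $x\neq w$ then $x$ has value $0$ in $\sigma$. Either
$x$ reads $0$ in $\tau$, or its source has value $0$ in $\sigma$ and so
precedes $w$. In both cases $\lev(x)<\lev(w)$.
\end{proof}

\begin{lemma}
\label{lem:project}
For every shortest ring of $G(\tau)$, there is a monotone renaming of $\tau$
in which each $u_i$ is high, each $v_i$ is low, and the pivots are exactly
the sources of the $u_i$.
\end{lemma}
\begin{proof}
Since $v_{i-1}\toL u_i$, the event $u_i$ has level at least $2$, and so it
has a source $w_i$. The $w_i$ have distinct locations. Rename to $1$ the
value of each $w_i$ and the values written to its location after it. Rename
all other values to $0$. Then $u_i$ is high. Moreover
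$\lev(v_{i-1})<\lev(u_i)\leq\lev(w_i)+1$, so $v_{i-1}$ either equals $w_i$ or
receives the value $0$.
\end{proof}

\section{Symmetry reduction}
\label{sec:symmetry}

Our observer will maintain two growing sets of locations. The two orders in
which locations enter these sets are arbitrary. We show that a suitable
numbering keeps both sets inside small families that are fixed in advance.

For a nonempty interval $I$ of integers, define families $\FA(I)$ and
$\FB(I)$ of subsets of $I$. If $|I|=1$, both are $\{\emptyset,I\}$. Otherwise
let $I_0$ consist of the first $\lceil|I|/2\rceil$ elements, let
$I_1=I\setminus I_0$, and put
\begin{align*}
\FA(I)&=\FB(I_0)\cup\{I_0\cup X\mid X\in\FB(I_1)\},\\
\FB(I)&=\{X\cup Y\mid X\in\FA(I_0),\ Y\in\FA(I_1)\}.
\end{align*}
The recursion follows the alternating median splits of Bentley's search
trees \cite{Ben75}.

\begin{lemma}
\label{lem:naming}
Let $<_1$ and $<_2$ be total orders on a set $L$ with $|L|=|I|$. There is a
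bijection $L\to I$ that maps every initial segment of $<_1$ to a member of
$\FA(I)$ and every initial segment of $<_2$ to a member of $\FB(I)$.
\end{lemma}
\begin{proof}
We use induction on $|I|$, the case $|I|=1$ being trivial. Let $L_0$ be the
first $|I_0|$ elements under $<_1$, and let $L_1$ be the rest. Map $L_0$ to
$I_0$ and $L_1$ to $I_1$ by the induction hypothesis with the two orders
exchanged. An initial segment of $<_1$ is either an initial segment of $L_0$,
or the union of $L_0$ and an initial segment of $L_1$. Its image is therefore
in $\FA(I)$. An initial segment of $<_2$ is the union of $<_2$-initial
segments of $L_0$ and $L_1$, so its image is in $\FB(I)$.
\end{proof}

\begin{lemma}
\label{lem:size}
For all $h\geq1$, we have $|\FA([h])|\cdot|\FB([h])|\leq2^{10\sqrt{h}}$.
\end{lemma}
\begin{proof}
Let $a_t$ and $b_t$ be the largest sizes of $\FA(I)$ and $\FB(I)$ for
$|I|\leq2^t$. Then $a_0=b_0=2$, $a_{t+1}\leq2b_t$ and $b_{t+1}\leq a_t^2$.
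Hence $2a_{t+2}\leq(2a_t)^2$ and $4b_{t+2}\leq(4b_t)^2$, which gives
$a_{2t}b_{2t}\leq4^{2^t}8^{2^t}=2^{5\cdot2^t}$. The least $t$ with
$4^t\geq h$ satisfies $2^t<2\sqrt{h}$.
\end{proof}

\noindent\textbf{Example.} Writing sets as strings,
\begin{align*}
\FA([4])&=\{\emptyset,1,2,12,123,124,1234\},\\
\FB([4])&=\{\emptyset,1,12,3,13,123,34,134,1234\}.
\end{align*}
For the orders $p,q,r,s$ and $s,p,r,q$, the lemma numbers $p,q,r,s$ as
$1,2,4,3$. The nonempty initial segments become $1,12,124,1234$ and
$3,13,134,1234$.

\section{Model checking with small observers}
\label{sec:upper}

\subsection{Two data values}

For $1\leq h\leq k$, Figure~\ref{fig:obs} defines a deterministic observer
$\Obs_h$. In state $(c,A,B)$, each of the processors $1,\dots,c$ has
performed a high event, and $A$ is the set of locations whose pivot has
occurred. A location in $[h]$ enters $B$ when one of these processors later
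performs a low event on it.

\begin{figure}[ht]
\begin{tabbing}
xx \= xx \= \kill
States $\{0,\dots,h\}\times\FA([h])\times\FB([h])$\\
Initial state $(0,\emptyset,\emptyset)$\\
Accepting states: those $(c,A,B)$ with $\emptyset\neq A\subseteq B$\\
Transition from $(c,A,B)$ on $\ev{\mathit{op},i,j,z}$, where $z\in\{0,1\}$\\
\> block if $\mathit{op}=W\wedge z=0\wedge j\in A$\\
\> let $\mathit{pivot}\equiv(\mathit{op}=W\wedge z=1\wedge j\notin A)$\\
\> $A'=A\cup\{j\}$ if $\mathit{pivot}$, otherwise $A'=A$\\
\> $B'=B\cup\{j\}$ if $i\leq c\wedge j\leq h\wedge(z=0\vee\mathit{pivot})$,
   otherwise $B'=B$\\
\> $c'=c+1$ if $i=c+1\leq h\wedge z=1$, otherwise $c'=c$\\
\> move to $(c',A',B')$ if this is a state, otherwise block
\end{tabbing}
\caption{Automaton $\Obs_h$}
\label{fig:obs}
\end{figure}

\begin{lemma}
\label{lem:obs}
If $\Obs_h$ flags $S$, then $S$ is not simply consistent. If some unambiguous
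trace of $S$ has a ring of length at most $h$, then $\Obs_h$ flags $S$.
\end{lemma}
\begin{proof}
Suppose $\sigma\in S(2)$ is accepted in state $(c,A,B)$. Then $\sigma$ is
monotone, and $A$ is the set of locations that have a pivot. By Assumption 2,
$\sigma$ is a renaming of an unambiguous trace $\tau$. Let $j\in A$. Since
$j\in B$, some low event $x$ at $j$ is preceded by a high event $y$ of the
same processor. By Lemma~\ref{lem:lift}, the edge $y\toP x$ extends to a path
from some pivot to the pivot of $j$. Thus every pivot is the end of a
nonempty path from a pivot. As $A$ is finite and nonempty, $G(\tau)$ has a
cycle.

For the second claim, take a shortest ring of the given trace, and let
$\sigma\in S(2)$ be the renaming from Lemma~\ref{lem:project}. Choose a set
$P$ of $h$ processors and a set $L$ of $h$ locations that include those of
the ring. Say that an event \emph{hits} $j\in L$ if it is a low event at $j$
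by a processor in $P$ that has an earlier high event.

Number $P$ as $1,\dots,h$ in the order of first high events. Let $<_1$ order
$L$ by the time of the pivot, and let $<_2$ order $L$ by the time of the
first hit. In all three orders, elements without such an event come last.
Number $L$ as $1,\dots,h$ by Lemma~\ref{lem:naming}. Extend both numberings
to permutations and apply them to $\sigma$. The result lies in $S(2)$ by
Assumptions 3 and 4.

By induction along this trace, the following hold after each prefix. The
members of $P$ that have had a high event are exactly $1,\dots,c$. The set
$A$ consists of the locations whose pivot has occurred, and $B$ consists of
the locations hit so far. These two sets are initial segments of $<_1$ and
$<_2$, and the trace is monotone, so the observer never blocks. At the end,
$A$ is the set of ring locations. Each $v_i$ hits its location, so
$\emptyset\neq A\subseteq B$.
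\end{proof}

Lemmas~\ref{lem:ring}, \ref{lem:size} and~\ref{lem:obs} give the upper bound.

\begin{theorem}
\label{thm:upper}
The deterministic observer $\Obs_k$ is exact for the systems satisfying
Assumptions 1--4. It has two values and at most $(k+1)2^{10\sqrt{k}}$ states.
\end{theorem}

The recursion of Section~\ref{sec:symmetry} gives the following sizes. Both
rows count all states, whether or not a given protocol reaches them.
\[
\begin{array}{c|rrrr}
k & 4 & 8 & 16 & 32\\ \hline
\Obs_k & 315 & 7497 & 476561 & 1.8\cdot10^{8}\\
6^k & 1296 & 1679616 & 2.8\cdot10^{12} & 8.0\cdot10^{24}
\end{array}
\]

\subsection{Many data values}

With more values, a pivot can carry the rank in time of the ring event that
uses it. One of the two orders on locations is then no longer needed.

\begin{theorem}
\label{thm:poly}
There is an exact observer with $k+2$ values and at most $k(k+1)^3$ states.
\end{theorem}
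\begin{proof}
The states are the tuples $(\ell,a,b,c)$ with $\ell\in[k]$ and
$0\leq a,b,c\leq\ell$. The states $(\ell,0,0,0)$ are initial and the states
$(\ell,\ell,\ell,\ell)$ are accepting. Consider an event
$\ev{\mathit{op},i,j,z}$. A read is always allowed. A write is allowed in
three cases: if $j\leq a$ and $z=k+1$; if $j>a$ and $z=0$; and if
$j=a+1\leq\ell$ and $z\in[\ell]$. In the last case we call the write a pivot,
and $a$ is incremented. On any allowed event, the observer may also take at
most one of the following steps.
\begin{itemize}
\item[(U)] If $z=b+1\leq\ell$ and $c<i\leq\ell$, increment $b$.
\item[(V)] If $i=c+1\leq\ell$, $j\leq\ell$, and the event has value $0$ or is
a pivot, increment $c$.
\end{itemize}

Suppose a trace is accepted. Collapsing its nonzero values to $1$ gives a
monotone renaming of an unambiguous trace $\tau$, with pivots at locations
$1,\dots,\ell$. The (U) events have the values $1,\dots,\ell$. Only pivots
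write these values, so by causality there is exactly one (U) event at each of
the locations $1,\dots,\ell$. Each (U) event is high, and its processor later
performs a (V) event, which is low and lies at a location with a pivot. By
Lemma~\ref{lem:lift}, every pivot starts a nonempty path to a pivot. Hence
$G(\tau)$ has a cycle.

Conversely, take a shortest ring of an unambiguous trace. Let $\ell$ be its
length and $w_i$ the source of $u_i$. Number the ring locations
$1,\dots,\ell$ in the temporal order of the $w_i$, and the ring processors in
the temporal order of the $v_i$. Rename the value of $w_i$ to the temporal
rank of $u_i$ among $u_1,\dots,u_\ell$. Rename later values at that location
to $k+1$, and all other values to $0$. As in Lemma~\ref{lem:project}, each
$v_i$ has value $0$ or is a pivot. The resulting trace is accepted by taking
(U) at each $u_i$ and (V) at each $v_i$.
\end{proof}

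\subsection{Explicitly given systems}

Processor symmetry forces a system whose rings are all long to have many
states.

\begin{lemma}
\label{lem:cutoff}
Suppose $S$ satisfies Assumptions 1--3 and is not simply consistent. Let
$\ell$ be the least length of a ring over all its unambiguous traces. Then
every nondeterministic automaton accepting $S(2)$, with silent moves allowed,
has at least $2^{\lfloor\ell/2\rfloor}$ states.
\end{lemma}
\begin{proof}
Take a ring of length $\ell$, and let $\sigma\in S(2)$ be given by
Lemma~\ref{lem:project}. Write $\sigma=\sigma_1\sigma_2$, where $\sigma_1$
contains exactly $\ell$ of the $2\ell$ ring events. Call $i\in[\ell]$
\emph{early} if $u_i$ and $v_i$ both lie in $\sigma_1$, \emph{late} if both
lie in $\sigma_2$, and \emph{split} otherwise. There are equally many early
and late indices. Pair each early index with a late one. Pair the split
indices $i_1<i_2<\cdots$ as $(i_1,i_2),(i_3,i_4),\dots$. This gives
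$\lfloor\ell/2\rfloor$ disjoint pairs. The transpositions of the
corresponding processors generate a group $\Gamma$ of order
$2^{\lfloor\ell/2\rfloor}$.

For each $\gamma\in\Gamma$, fix an accepting run on $\gamma(\sigma)$. If
there are fewer than $|\Gamma|$ states, then the runs for some
$\gamma\neq\gamma'$ are in the same state at the cut. Hence
$\gamma(\sigma_1)\gamma'(\sigma_2)\in S(2)$. By symmetry,
$\sigma_1\delta(\sigma_2)\in S(2)$ for the nontrivial element
$\delta=\gamma^{-1}\gamma'$. This trace is a renaming of an unambiguous trace
$\tau'$, and it differs from $\sigma$ only in its processors.
Lemma~\ref{lem:lift} therefore gives $v_i\toL u_{i+1}$ in $G(\tau')$ for all
$i$. Also $u_i\toP v_i$ in $G(\tau')$, unless $i$ is split and $\delta$ moves
its processor.

If $\delta$ exchanges the processors of a split pair, let $i<j$ be that pair.
Otherwise $\delta$ exchanges the processors of a late index $i$ and an early
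index $j$. In both cases $u_j\toP v_i$ in $G(\tau')$, and the processor edges
with indices $i+1,\dots,j-1$ modulo $\ell$ are intact. So
$u_j,v_i,u_{i+1},v_{i+1},\dots,u_{j-1},v_{j-1}$ is a ring of length less than
$\ell$, a contradiction.
\end{proof}

\begin{theorem}
\label{thm:time}
Suppose $S$ satisfies Assumptions 1--4, and $S(2)$ is given by a
nondeterministic automaton with $N\geq2$ states and $T$ transitions. Whether
$S$ is simply consistent can be decided in time
$(N+T)\,2^{O(\sqrt{\log N})}$, with a constant independent of $n$ and $m$.
\end{theorem}
\begin{proof}
Let $h=\min\{k,\lfloor2\log_2N\rfloor+1\}$. By Lemmas~\ref{lem:ring},
\ref{lem:obs} and~\ref{lem:cutoff}, $\Obs_h$ flags $S$ iff $S$ is not simply
consistent. Search the product of the two automata for an accepting state.
\end{proof}

\section{Lower bounds}
\label{sec:lower}

Let $O$ be an observer with $s$ states and $d$ values. Until
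Section~\ref{sec:weak}, we assume that $O$ is exact for one of three classes:
the class defined by Assumptions 1--4, or one of the two larger classes
obtained by dropping Assumption 3 or Assumption 4. A \emph{copy} of a
sequence is its image under permutations of the kinds for which symmetry is
assumed. We use the correctness of $O$ only on systems in which every $S(d)$
is finite and prefix-closed.

\subsection{Test systems}

Call a sequence \emph{grounded} if it is causal and unambiguous and no read
precedes its source.

\begin{lemma}
\label{lem:test}
Let $\tau$ be grounded.
\begin{enumerate}
\item If $O$ accepts a renaming of $\tau$, then $G(\tau)$ has a cycle.
\item If $G(\tau)$ has a cycle and the graphs of all proper prefixes are
acyclic, then $O$ accepts a renaming of a copy of $\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $S_\tau$ be the system whose traces are the renamings of copies of
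prefixes of $\tau$. It is causal and has the required symmetries. It is data
independent because copies of prefixes are unambiguous traces and renamings
compose. An unambiguous renaming of a grounded sequence leaves all levels
unchanged, and the graph of a prefix is a subgraph of $G(\tau)$. So $S_\tau$
is simply consistent iff $G(\tau)$ is acyclic. This proves (1). In (2), $O$
flags $S_\tau$, so it accepts a renaming of a copy of some prefix. By (1),
that prefix is $\tau$.
\end{proof}

Call a grounded sequence \emph{plain} if all its values are $1$ or $2$, and
every processor with more than one event has exactly two, a read of $2$ and a
read of $1$. Such a processor defines an \emph{arc} from the location where
it reads $2$ to the location where it reads $1$. The arc is \emph{forward} if
the read of $2$ comes first, and \emph{backward} otherwise. A location with
two writes is \emph{forward} if the write of $1$ comes first, and
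\emph{backward} otherwise.

\begin{lemma}
\label{lem:plain}
The graph of a plain sequence has a cycle iff there is a directed cycle of
arcs whose arcs and locations are all forward or all backward.
\end{lemma}
\begin{proof}
In a ring, $u_i$ and $v_i$ are the two reads of one processor, so their
values differ. The reads $v_i$ and $u_{i+1}$ have different levels, so their
values differ too. Hence all $u_i$ have the same value. If it is $2$, the
ring follows forward arcs through forward locations. If it is $1$, the ring
follows backward arcs in reverse through backward locations. Conversely, the
reads along such a cycle of arcs form a ring. Now apply Lemma~\ref{lem:ring}.
\end{proof}

\subsection{Hard traces}

Let $g,b\geq1$ and $r=gb$, where $3r\leq k$. For $i\in\mathbb{Z}_r$, choose
distinct locations $x_i$ and distinct processors $o_i,q_i,p_i$. We call these
processors \emph{first writers}, \emph{second writers} and \emph{readers},
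respectively. A map $\mathbb{Z}_r\to[g]$ is \emph{balanced} if it takes each
value $b$ times. The number of balanced maps is
\begin{equation}
\label{eq:balanced}
r!/(b!)^g\geq(r/e)^r/b^r=(g/e)^r.
\end{equation}

An \emph{instance} is a pair $I=(w,a)$ of balanced maps. For each $t\in[g]$
it defines four blocks of events, each listed in some fixed order:
\[
\begin{array}{ll@{\qquad}ll}
W^1_t: & \ev{W,o_i,x_i,1}\ \text{for }w(i)=t, &
W^2_t: & \ev{W,q_i,x_i,2}\ \text{for }w(i)=t,\\[2pt]
R^2_t: & \ev{R,p_i,x_i,2}\ \text{for }a(i)=t, &
R^1_t: & \ev{R,p_i,x_{i+1},1}\ \text{for }a(i)=t.
\end{array}
\]
Put
\[
\tau_I=W^1_1W^2_1\cdots W^1_gW^2_g\;R^2_1R^1_1\cdots R^2_gR^1_g.
\]
This sequence is plain. Its arcs $x_i\to x_{i+1}$ and its locations are all
forward, and every proper prefix lacks an arc. By Lemmas~\ref{lem:test}
and~\ref{lem:plain}, we can fix a copy $\rho_I$ of $\tau_I$, a renaming
$\lambda_I$, and an accepting run of $O$ on $\lambda_I(\rho_I)$.

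The \emph{profile} of $I$ lists the states of this run at the $4g-1$
boundaries between blocks. There are at most $s^{4g}$ profiles. If $I$ and
$J$ have the same profile, then $O$ accepts every sequence formed by taking
each block from either $\lambda_I(\rho_I)$ or $\lambda_J(\rho_J)$.

The \emph{signature} of $I$ is a pair of partial functions
$(\varphi_I,\psi_I)$. The function $\varphi_I$ maps each location occurring
in $\rho_I$ to the index $t$ of the blocks that write it. The function
$\psi_I$ maps each reader of $\rho_I$ to the index $t$ of the blocks in which
it reads.

\subsection{Counting signatures and instances}

We need a known bound on the rank of the matrix that records which pairs of
matchings form a Hamiltonian cycle \cite{RS95,CKN18}. We include a proof of
the form that we use, by the parity argument of \cite{CNP11}.

\begin{lemma}
\label{lem:rank}
Let $\alpha_1,\dots,\alpha_K$ and $\beta_1,\dots,\beta_K$ be permutations of
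$[r]$ such that $\beta_j\alpha_i$ is an $r$-cycle iff $i=j$. Then
$K\leq4^r$.
\end{lemma}
\begin{proof}
Count the pairs $(X,Y)$ of subsets of $[r]$ with $1\in X$, $\alpha_i(X)=Y$
and $\beta_j(Y)=X$. If $\beta_j\alpha_i$ has $c$ cycles, there are $2^{c-1}$
such pairs, and this number is odd iff $i=j$. So the $K\times K$ identity
matrix over $GF(2)$ is a product of two matrices whose inner index is
$(X,Y)$.
\end{proof}

The next lemma is the main step. Its bound does not depend on $n$, $m$ or
$d$.

\begin{lemma}
\label{lem:signatures}
The instances with a given profile have at most $800^r$ distinct signatures.
\end{lemma}
\begin{proof}
Among the instances with this profile, choose one for each signature. We use
color coding \cite{AYZ95}, with all choices independent. Give each location a
uniformly random color in $[r]$. Give each processor, with probability $1/3$
each, the color \emph{first}, the color \emph{second}, or a uniformly random
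color in $[r]$. Call $I$ \emph{colorful} if in $\rho_I$ the locations have
distinct colors, the readers have distinct colors in $[r]$, the first writers
are colored \emph{first}, and the second writers are colored \emph{second}.
This has probability
\[ 3^{-3r}(r!/r^r)^2\geq(27e^2)^{-r}\geq200^{-r}. \]
Fix a coloring under which at least this fraction of the chosen instances is
colorful. It suffices to show that at most $4^r$ of them are colorful.

For colorful $I$, define permutations $\alpha_I$ and $\beta_I$ of $[r]$ from
$\rho_I$. The first maps the color of a location to the color of the reader
that reads $2$ there. The second maps the color of a reader to the color of
the location where it reads $1$. Then $\beta_I\alpha_I$ is an $r$-cycle. By
Lemma~\ref{lem:rank}, it remains to show that colorful instances $I$ and $J$
have the same signature whenever $\beta_J\alpha_I$ is an $r$-cycle.

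Form $\rho$ by taking the blocks with superscript $2$ from $\rho_I$ and those
with superscript $1$ from $\rho_J$. Every read keeps its source, and the
colors keep the three kinds of processors apart. So $\rho$ is plain. Renaming
the value $2$ by $\lambda_I$ and the value $1$ by $\lambda_J$ turns $\rho$
into an accepted sequence. By Lemmas~\ref{lem:test} and~\ref{lem:plain},
$\rho$ has a cycle $C$ of arcs that is entirely forward or entirely backward.

An arc leaving a location of color $c$ belongs to a reader of color
$\alpha_I(c)$ and enters a location of color $\beta_J\alpha_I(c)$. Since
$\beta_J\alpha_I$ is an $r$-cycle, $C$ uses locations of all $r$ colors and
readers of all $r$ colors. Each of these locations and readers occurs in both
$\rho_I$ and $\rho_J$. Hence the two copies have the same locations and the
same readers, and all of them lie on $C$.

A location $j$ is forward in $\rho$ iff $\varphi_J(j)\leq\varphi_I(j)$. The
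arc of a reader $p$ is forward iff $\psi_I(p)\leq\psi_J(p)$. By balance,
\[
\sum_j\varphi_J(j)=\sum_j\varphi_I(j)
\quad\text{and}\quad
\sum_p\psi_I(p)=\sum_p\psi_J(p).
\]
So $C$ cannot be entirely backward. It is entirely forward, and then all the
inequalities are equalities. The two signatures coincide.
\end{proof}

A signature fixes the set of readers in each block. Blocks can then be
exchanged without giving any processor extra events.

\begin{lemma}
\label{lem:instances}
At most $r!\,d^{2r}$ instances have a given profile and signature.
\end{lemma}
\begin{proof}
The signature fixes the set $L$ of locations of $\rho_I$. There are $r!$
possible bijections from the $x_i$ to their images in $L$. There are at most
$d^{2r}$ possibilities for the values $\lambda_I(j,1)$ and $\lambda_I(j,2)$
with $j\in L$. Suppose that $I=(w,a)$ and $J=(w',a')$ agree on both. We show
that $I=J$.

From $\varphi_I=\varphi_J$ we get $w=w'$. Suppose that $a(i)=t\neq a'(i)$ for
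some $i$. Form $\rho$ from $\rho_I$ by taking the two blocks $R^2_tR^1_t$
from $\rho_J$. Since $\psi_I=\psi_J$, the new blocks have the same readers as
the old ones, so $\rho$ is plain. The sequence $\lambda_I(\rho)$ is accepted.
Identify the locations $x_0,\dots,x_{r-1}$ with their images in $L$. Every
arc of $\rho$ then has the form $x_{i'}\to x_{i'+1}$, and no arc leaves
$x_i$. So $G(\rho)$ is acyclic, contrary to Lemma~\ref{lem:test}.
\end{proof}

\begin{theorem}
\label{thm:lower}
Let $O$ be an observer with $s$ states and $d$ values.
\begin{enumerate}
\item If $O$ is exact for the systems satisfying Assumptions 1--4, then
$\log_2s\geq\frac14\lfloor\sqrt{k}/(333d)\rfloor$.
\item If $O$ is exact for the class obtained by dropping Assumption 3, or for
the class obtained by dropping Assumption 4, then
$\log_2s\geq\frac14\lfloor k/13200\rfloor$.
\end{enumerate}
\end{theorem}
\begin{proof}
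In each part we choose $g$, set $b=\lfloor k/(3g)\rfloor$, and show that
$s^{4g}\geq2^r$. This means $\log_2s\geq b/4$. If $b=0$ there is nothing to
prove.

(1) By (\ref{eq:balanced}) and Lemmas~\ref{lem:signatures}
and~\ref{lem:instances},
\[
(g/e)^{2r}\leq s^{4g}\,800^r\,r!\,d^{2r}\leq s^{4g}(800kd^2)^r.
\]
Take $g=\lceil110d\sqrt{k}\rceil\leq111d\sqrt{k}$. Since $110^2>1600e^2$, we
get $s^{4g}\geq2^r$.

(2) If copies do not permute processors, the signature of $(w,a)$ determines
$a$. If they do not permute locations, it determines $w$. In either case
there are at least $(g/e)^r$ signatures, so $(g/e)^r\leq s^{4g}800^r$. Take
$g=4400>1600e$.
\end{proof}

Part (2) is tight up to the constant in the exponent when $n=m=k$. In
Figure~\ref{fig:obs}, replace the counter by the set of processors that have
had a high event, and allow all sets $A$ and $B$. This observer has $8^k$
states, and the proof of Lemma~\ref{lem:obs} applies to it without any
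renumbering. Part (1) and Theorem~\ref{thm:upper} give our main result.

\begin{corollary}
Under Assumptions 1--4, for each fixed $d\geq2$, the smallest exact observer
with $d$ values has $2^{\Theta(\sqrt{k})}$ states as $k=\min\{n,m\}$ grows.
This holds for both deterministic and nondeterministic observers. Exact
observers with $k^{O(1)}$ states need $\Omega(\sqrt{k}/\log k)$ values.
\end{corollary}

\subsection{Actual violations}
\label{sec:weak}

The traces $\tau_I$ violate the simple write order, but another write order
can make them sequentially consistent. One might hope that an observer that
is free to ignore such traces could be much smaller. For $m=O(n)$ it cannot.

\begin{theorem}
\label{thm:weak}
Let $O$ have $s$ states and $d$ values. Suppose that, among the systems
satisfying Assumptions 1--4, $O$ flags all those that are not sequentially
consistent and none that is simply consistent. Then
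$\log_2s\geq\frac14\lfloor k/(333d\sqrt{m})\rfloor$.
\end{theorem}
\begin{proof}
Modify $\tau_I$ as follows. Let all $o_i$ be a single processor $o$, and add
a location $f$, called the \emph{signal}. Begin each block $W^2_t$ with
$\ev{W,o,f,t}$, and insert $\ev{R,q_i,f,t}$ just before the write of each
$q_i$ in that block. In any reordering that witnesses sequential consistency,
the signal forces $1$ to be written to $x_i$ before $2$. The reader $p_i$
then forces $2$ to be written to $x_i$ before $2$ is written to $x_{i+1}$.
This cannot hold for all $i$, so $\tau_I$ is not sequentially consistent.

We first extend Lemma~\ref{lem:plain}, defining arcs by readers only and
leaving the signal out of the definitions of forward and backward. In every
sequence used below, the readers occur only in $R$ blocks, each second writer
ends with its write, and the signal occurs only in the $W^2$ blocks, which
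all come from one copy. We claim that Lemma~\ref{lem:plain} holds for such a
sequence if it has no backward arc, and also if it has no backward location.

Edges between events of $W$ blocks go forward in time. So any ring contains
the two events $u_i,v_i$ of some reader. If there is no backward arc, then
$v_i$ reads $1$. If there is no backward location, then a reader's read of
$2$ has no outgoing location edge, and again $v_i$ reads $1$. Hence $u_{i+1}$
has value $2$. It has an outgoing processor edge, so it is not the write of a
second writer, and it belongs to a reader. By induction the ring consists of
events of readers, and the proof of Lemma~\ref{lem:plain} applies. This
proves the claim.

In particular, the proper prefixes of $\tau_I$ have acyclic graphs. Part (1)
of Lemma~\ref{lem:test} still holds, and $O$ flags $S_{\tau_I}$. We can
therefore define $\rho_I$, $\lambda_I$, profiles and signatures as before,
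omitting the signal from signatures and colorings. Group the instances by
their profile, by the set $L$ of their $r$ locations other than the signal,
and by the values $\lambda_I(j,1)$ and $\lambda_I(j,2)$ for $j\in L$. There
are at most $s^{4g}\binom{m}{r}d^{2r}$ groups.

Repeat the proof of Lemma~\ref{lem:signatures} within one group, with one
added step. Given colorful $I$ and $J$, first take the $W^1$ blocks from
$\rho_J$ and all other blocks from $\rho_I$. This sequence is grounded, and
its renaming by $\lambda_I$ is accepted. Its arcs are forward and form a
single cycle through $L$. By the claim, every location of $L$ must be
forward. So $\varphi_J\leq\varphi_I$, and balance gives
$\varphi_J=\varphi_I$. The sequence $\rho$ in the proof of
Lemma~\ref{lem:signatures} thus has no backward location, and that proof
shows that the group has at most $800^r$ signatures.

The sequence $\rho$ in the proof of Lemma~\ref{lem:instances} has no backward
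arc. That proof shows that at most $r!$ instances of a group share a
signature. Altogether,
\[
(g/e)^{2r}\leq s^{4g}\binom{m}{r}d^{2r}\,800^r\,r!\leq s^{4g}(800md^2)^r.
\]
Take $g=\lceil110d\sqrt{m}\rceil$ and $b=\lfloor k/(3g)\rfloor$, and conclude
as in Theorem~\ref{thm:lower}.
\end{proof}

\section{Related work}
\label{sec:related}

The closest work is \cite{Qad01}. The model, the four assumptions, the simple
write order, the reduction to short cycles and the idea of singling out one
write per location all come from there. Similar short cycles appear in the
work of Shasha and Snir \cite{SS88}. Data independence is due to Wolper
\cite{Wol86}, and Nalumasu \emph{et al.} \cite{NGMG98} use it to obtain test
automata over very few values. Their tests are not complete for sequential
consistency. Bingham \emph{et al.} \cite{BCHQZ04} work under Qadeer's
assumptions together with syntactic restrictions, and they abstract the
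protocol in order to handle unboundedly many locations for a fixed number of
processors. We know of no earlier exact observer of size $2^{o(k)}$, and of
no earlier superpolynomial lower bound for exact observers on symmetric
systems.

Other methods compose the protocol with an automaton that produces or checks
a witness for every run \cite{HQR99,CH01,BCH03}. An observer in our sense
needs to accept only one trace of a faulty system, which is why the choice of
numbering helps. This use of symmetry also differs from taking a quotient of
the state space, as in \cite{ID96}. Bouajjani \emph{et al.} \cite{BEGH17}
give observers for causal consistency of data independent systems. Abdulla
\emph{et al.} \cite{AAAEG25} prove PSPACE-hardness for several memory models,
including sequential consistency, when the input is a register machine. Such
a machine describes its state space succinctly, whereas
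Theorem~\ref{thm:time} takes the state space as its input.

Several of our tools come from other areas. The tree in
Section~\ref{sec:symmetry} is Bentley's \cite{Ben75}, and the square-root
recurrence is the one behind the analysis of range queries by Lee and Wong
\cite{LW77}. Koivisto and Parviainen \cite{KP10} use small set families with
many maximal chains to save space in algorithms for permutation problems.
Lemma~\ref{lem:rank} is a weak form of the rank bounds in \cite{RS95,CKN18},
and color coding is from \cite{AYZ95}.

\section{Conclusions}
\label{sec:conclusions}

Under Qadeer's assumptions, the $6^k$ states of his method can be reduced to
$2^{O(\sqrt{k})}$, using one model checking lemma and two data values. For a
fixed number of values, no exact observer improves the exponent by more than
a constant factor. Subexponential size requires both symmetries.

These results concern automata that are independent of the protocol and see
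only its reads and writes. They do not limit methods that inspect internal
state. The constants in the lower bounds are large, so those bounds say
nothing about small $k$. The polynomial observer of Theorem~\ref{thm:poly}
has its own cost, since more data values enlarge the protocol.

Two questions remain open. The number of values needed for an exact observer
of polynomial size lies between $\Omega(\sqrt{k}/\log k)$ and $k+2$, and we
have not determined it. We also do not know whether the dependence on $m$ in
Theorem~\ref{thm:weak} can be removed.

\end{document}
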